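# Stable Compressive Clustering without Separation, with Sketches of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for compressive statistical learning rest on a lower restricted isometry property (LRIP) of the sketching operator. For $k$-means and $k$-medians, this property is known for separated centroids, with a sketch size that diverges as the separation shrinks. Without separation it fails for every smooth feature function. We prove that it can be achieved with slightly less regular features. In dimension $d$, for every $\beta<1$, a bounded $\beta$-Hölder feature function with $O(kd\log(ek)/(1-\beta))$ coordinates satisfies the LRIP on *all* mixtures of $k$ Diracs in a ball, with no additive term and a constant of the optimal order $\sqrt k$. This size is optimal up to the factor $\log(ek)$. More generally, a compact metric space admits such stable sketches if and only if its upper box dimension is finite.

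## 1 Introduction

Compressive learning [1] replaces a training collection by a single vector, the *sketch*, obtained by averaging a feature function over the samples. The features are fixed before the data are seen, hence before anyone knows how close the clusters are. Clustering from the sketch is stable when the features satisfy an LRIP on mixtures of $k$ Diracs.

Gribonval, Blanchard, Keriven and Traonmilin [2] established the LRIP for random Fourier features in dimension $d$, assuming that the centroids are $\varepsilon$-separated in a ball of radius $R$. Their sketch size is $k^2d\log(R/\varepsilon)$, up to logarithmic factors in $k$ and $d$, and they asked whether the order $kd$ could be reached. They also proved that no feature function of class $\mathcal C^2$, of any size, satisfies the LRIP when $\varepsilon=0$.

For **compressive clustering**, we show that separation can be dispensed with altogether. For each $\beta\in[1/2,1)$ we construct a bounded $\beta$-Hölder feature function with

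$$m\le C\,\frac{kd\log(ek)}{1-\beta}$$

coordinates, whose sketches control the Wasserstein distance *linearly* on all mixtures of $k$ Diracs in the ball. The stability constant has the same order $\sqrt k$ as in [2]. For $k\ge2$ we prove the lower bound $m\ge\lfloor k/2\rfloor d/(1-\beta)$, whose endpoint $\beta=1$ recovers the impossibility of smooth features.

We know of no earlier sketch of finite size with the LRIP on all mixtures of $k\ge2$ Diracs. Subsequent analyses keep the separation [3] or replace the linear bound by a power smaller than one [4]. For polynomial moments on the line, the sharp power is $1/(2k-1)$ [5]. Linear sketches for the earth mover distance [6, 7] work on finite grids, and their size grows with the grid.

For **general metric spaces**, we determine the least size of a stable sketch up to a logarithmic factor: when the upper box dimension is at least one, it is $k$ times that dimension.

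Section 2 fixes the framework, and Sections 3 and 4 state the guarantees. Section 5 contains the main tool, a linear sketch for sparse vectors spread over infinitely many blocks. Section 6 applies it to multiscale features. The auxiliary lemmas and the statements of Sections 3 and 4 are proved in the appendices.

## 2 Overview of the framework

Let $\mathcal B_R\subset\mathbb R^d$ be the closed Euclidean ball of radius $R$. A hypothesis is a tuple $h=(c_1,\dots,c_k)$ in $\mathcal H:=\mathcal B_R^k$. Its loss and risk are

$$\ell(x,h):=\min_l\|x-c_l\|^p,\qquad \mathcal R(\pi,h):=\int\ell(x,h)\,d\pi(x),$$

with $p=1$ for $k$-medians and $p=2$ for $k$-means. A feature function $\Phi$ with values in $\mathbb R^m$ defines the sketching operator $\mathcal A(\pi):=\int\Phi\,d\pi$.

The model set $\mathfrak S_k$ consists of all probability measures on $\mathcal B_R$ with at most $k$ atoms. Atoms may be arbitrarily close, and weights arbitrarily small. Following [1, 2], put

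$$\|\mu\|_{\Delta\mathcal L}:=\sup_{h,h'\in\mathcal H}\Big|\int\big(\ell(\cdot,h)-\ell(\cdot,h')\big)\,d\mu\Big|.$$

The LRIP is the inequality

$$\|\tau-\tau'\|_{\Delta\mathcal L}\le C_{\mathcal A}\,\|\mathcal A(\tau)-\mathcal A(\tau')\|\qquad\forall\tau,\tau'\in\mathfrak S_k.\tag{1}$$

The framework also allows an additive term, which is zero throughout this paper. By homogeneity, (1) extends to every signed measure of mass zero with at most $k$ atoms of each sign.

Let $W_1$ denote the 1-Wasserstein distance. The losses are $p(2R)^{p-1}$-Lipschitz on $\mathcal B_R$, so

$$\|\tau-\tau'\|_{\Delta\mathcal L}\le4(2R)^{p-1}W_1(\tau,\tau').\tag{2}$$

Unmarked norms are Euclidean or Hilbert norms. The letter $C$ denotes universal constants, which may differ between occurrences.

## 3 Compressive clustering without separation

### 3.1 Main guarantees

**Theorem 3.1.** *Let $k,d\ge1$, $R>0$ and $\beta\in[1/2,1)$. There is a feature function $\Phi:\mathbb R^d\to\mathbb R^m$, with $m\le Ckd\log(ek)/(1-\beta)$, that has the following properties.*

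1. *For all $x,x'$,*
$$\|\Phi(x)\|\le1,\qquad\|\Phi(x)-\Phi(x')\|\le L_\Phi\Big(\frac{\|x-x'\|}{2R}\Big)^{\beta},\qquad L_\Phi:=\frac{C\sqrt{\log(ek)}}{(1-\beta)^2}.$$

2. *For all $\tau,\tau'\in\mathfrak S_k$,*
$$W_1(\tau,\tau')\le\frac{CR\sqrt k}{1-\beta}\,\|\mathcal A(\tau)-\mathcal A(\tau')\|.\tag{3}$$
*Hence the LRIP (1) holds for both tasks, with $C_{\mathcal A}=C\sqrt k\,R^p/(1-\beta)$.*

3. *Let $\pi$ be a distribution on $\mathbb R^d$ with integrable loss, having an unconstrained risk minimizer $h^\star$ that lies in $\mathcal H$. Let $\mathbf y\in\mathbb R^m$ and $\nu,\nu'\ge0$, and suppose that $\hat\tau\in\mathfrak S_k$ satisfies*
$$\|\mathcal A(\hat\tau)-\mathbf y\|\le(1+\nu)\inf_{\tau\in\mathfrak S_k}\|\mathcal A(\tau)-\mathbf y\|+\nu'.\tag{4}$$
*Then any $\hat h\in\mathcal H$ containing the atoms of $\hat\tau$ satisfies*
$$\mathcal R(\pi,\hat h)-\mathcal R(\pi,h^\star)\le(2+\nu)C_{\mathcal A}\left[\|\mathbf y-\mathcal A(\pi)\|+L_\Phi\Big(\frac{\mathcal R(\pi,h^\star)^{1/p}}{2R}\Big)^{\beta}\right]+C_{\mathcal A}\nu'.\tag{5}$$

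The decoder (4) is the moment-fitting procedure of [2] with its separation constraint removed.

The first term in (5) accounts for any error on the sketch. If $\mathbf y$ is the sketch of $n$ independent samples from $\pi$, then $\mathbb E\|\mathbf y-\mathcal A(\pi)\|^2\le1/n$. Rounding errors and added noise enter linearly as well. One fixed sketch thus serves every resolution, given enough precision on its entries.

The second term is a bias that vanishes with the optimal risk, uniformly in $\pi$. Its exponent $\beta/p$ is slightly below the exponent $1/p$ of [2]. In exchange, (5) has no factor $R/\varepsilon$ and no term measuring the distance from $h^\star$ to a separated class.

### 3.2 Role of the regularity of the features

The sketch size, its dependence on $\beta$ and the order of $C_{\mathcal A}$ are all essentially forced.

**Theorem 3.2.** *Let $k\ge2$. Suppose that $\Phi:\mathcal B_R\to\mathbb R^m$ satisfies $\|\Phi\|\le1$ and the LRIP (1), for $k$-medians or for $k$-means.*

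1. *We have $m\ge kd$.*
2. *If $\Phi$ is $\beta$-Hölder on some open ball, with $0<\beta\le1$, then $(1-\beta)\,m\ge\lfloor k/2\rfloor\,d$.*
3. *If $2^d\ge2k$, then $C_{\mathcal A}\ge\sqrt k\,(R/2)^p$.*

Item 2 quantifies the known obstructions for differentiable features ([2, Lemma 3.5] and [8, Proposition 5.1]).

**Remark 3.3.** Roughness alone is not sufficient. Fix $a\ne b$, and suppose that increments $\Phi(x_n)-\Phi(x_n')$ with $\|x_n-x_n'\|\to0$ converge in direction to $\Phi(a)-\Phi(b)$. For suitable $\lambda_n$, the sketch of

$$\delta_a-\delta_b-\lambda_n(\delta_{x_n}-\delta_{x_n'})$$

tends to zero, while its transport cost stays above $\|a-b\|-\|x_n-x_n'\|$. So (3) fails. This happens almost surely, for every $m$, when the features are independent Brownian motions on an interval. Our construction must therefore keep infinitely many fine scales from imitating a coarse one inside a fixed finite-dimensional space.

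### 3.3 A convex decoder?

Problem (4) is not convex. With $k$ times more features, linear stability holds against *all* probability distributions.

**Theorem 3.4.** *There is a continuous $\Phi:\mathcal B_R\to\mathbb R^m$, with $\|\Phi\|\le1$ and $m\le Ck^2d\log(ek)$, such that*

$$W_1(\tau,\pi)\le CRk^2\sqrt{d\log(ek)}\;\|\mathcal A(\tau)-\mathcal A(\pi)\|$$

*for every $\tau\in\mathfrak S_k$ and every probability distribution $\pi$ on $\mathcal B_R$.*

One may then minimize $\|\mathcal A(\pi)-\mathbf y\|$ over the convex set of all distributions on $\mathcal B_R$. For every $\tau\in\mathfrak S_k$, any minimizer lies within $W_1$-distance $2CRk^2\sqrt{d\log(ek)}\,\|\mathbf y-\mathcal A(\tau)\|$ of $\tau$.

## 4 Guarantees in general metric spaces

Let $(\mathcal Z,\varrho)$ be a compact metric space, with $\mathfrak S_k$ and $W_1$ defined accordingly. Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ covering $\mathcal Z$. For a real number $d\ge1$, consider the assumption

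$$\operatorname{diam}\mathcal Z\le1,\qquad\mathcal N(r)\le(2/r)^d\quad\text{for }0<r\le1.\tag{6}$$

It holds for a ball of diameter one in any $d$-dimensional normed space.

**Theorem 4.1.** *Assume (6), and let $k\ge1$ and $\beta\in[1/2,1)$. There is a $\beta$-Hölder function $\Phi:\mathcal Z\to\mathbb R^m$, with $\|\Phi\|\le1$ and $m\le Ckd\log(ek)/(1-\beta)$, such that*

$$W_1(\tau,\tau')\le\frac{C\sqrt k\,d^{1/4}}{1-\beta}\,\|\mathcal A(\tau)-\mathcal A(\tau')\|\qquad\forall\tau,\tau'\in\mathfrak S_k.$$

Let $m^\star$ be the least $m$ for which some bounded $\Phi:\mathcal Z\to\mathbb R^m$ satisfies such an inequality with some finite constant.

**Corollary 4.2.** *Let $\mathcal Z$ be any compact metric space, and let $\Delta:=\limsup_{r\to0}\log\mathcal N(r)/\log(1/r)$ be its upper box dimension. Then*

$$k\Delta\le m^\star\le Ck(\Delta+1)\log(ek).$$

*In particular, $m^\star$ is finite if and only if $\Delta$ is finite.*

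**Relation to embedding theorems.** For $k=1$ and doubling spaces, finiteness of $m^\star$ follows from Assouad's theorem [9], whose summation over scales we borrow. Generic projections of sets of finite box dimension yield inverses that are only Hölder [10]. Lipschitz inverses are available when the normalized secant set has finite box dimension [11], which is the route taken in [2]. For the Hilbert-valued features of Section 6, that set is not even totally bounded.

## 5 Sketching sparse vectors spread over infinitely many blocks

The difference of two mixtures is a sum of fewer than $2k$ *dipoles* $w(\delta_x-\delta_{x'})$. In Section 6 we group the scales into infinitely many blocks, so that each dipole matters in at most six of them. This leaves a linear problem, which we solve first.

### 5.1 Two ingredients

Given a finite subset $\mathcal D$ of a Hilbert space, call a vector *$r$-sparse* if it is a linear combination of at most $r$ elements of $\mathcal D$. The first lemma is the usual net argument [12], in the regime of large distortion.

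**Lemma 5.1.** *Let $r\ge1$ and $0<\kappa\le2^{-7}$. For every integer*

$$m'\ge4r\Big(3+\frac{\log|\mathcal D|}{\log(1/\kappa)}\Big)$$

*there is a linear map $G:\operatorname{span}\mathcal D\to\mathbb R^{m'}$ with $\kappa\|z\|\le\|Gz\|\le\|z\|$ for all $r$-sparse $z$.*

The second lemma is a quantitative form of Hermite interpolation. Its algebraic content is used in coding theory to recover a message from prefixes of several words [13, 14].

**Lemma 5.2.** *For $b\ge1$ and $a\ge0$, let $v_{b,a}\in\mathbb R^N$ be the $a$-th Taylor coefficient of $s\mapsto(1,s,\dots,s^{N-1})$ at $s=2^{-b}$. Then $\|v_{b,a}\|\le2^N$. Moreover, let $n_b\ge0$ be integers with $\sum_bn_b\le N$, and let $y_{b,a}$ be vectors in a Euclidean space. Then*

$$\Big\|\sum_{b'}\sum_{a'<n_{b'}}v_{b',a'}\otimes y_{b',a'}\Big\|\ge2^{-(b+4)N}\|y_{b,a}\|\qquad\text{for all }b\text{ and }a<n_b.$$

The constant depends on $b$ but not on which other blocks are present. Both lemmas are proved in Appendix A.

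### 5.2 A finite sketch for all blocks

**Theorem 5.3.** *Let $K=2^J$ with $J\ge1$, let $D\ge1$, and let $\xi_b:=\xi_0^{2^b}$ with $0<\xi_0\le2^{-7}/K$. For each $b\ge0$, let $\mathcal D_b$ be a subset of a Hilbert space with $|\mathcal D_b|\le\xi_b^{-D}$. There exist $m\le CKDJ$ and linear maps $M_b:\operatorname{span}\mathcal D_b\to\mathbb R^m$ with the following properties.*

1. *$\|M_bz\|\le\|z\|$ for all $z\in\mathcal D_b$.*
2. *If each $z_b$ is $r_b$-sparse with respect to $\mathcal D_b$, and $\sum_br_b\le K$, then*
$$\Big\|\sum_bM_bz_b\Big\|\ge\max\Big(\kappa_0\|z_0\|,\ \sup_{b\ge1}\xi_b\|z_b\|\Big),\qquad\kappa_0:=2^{-7}\xi_0^{1/J}.$$

The idea is to encode each block once for every sparsity level $1,2,4,\dots,K$, with rapidly decreasing amplitudes. An $r$-sparse vector is then dominated by a prefix of its encoding, of length proportional to $r$. Lemma 5.2 separates these prefixes, however the sparsity is shared among the blocks.

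*Proof.* Put $B:=2J+12$.

**Step 1: the first blocks.** Each block $b<B$ receives its own coordinates, on which $M_b$ is given by Lemma 5.1 with $r=K$. For $b=0$ take $\kappa=\kappa_0$, which costs $O(KDJ)$ coordinates. For $1\le b<B$ take $\kappa=\xi_b$, which costs $O(KD)$ coordinates each. Both claims hold for these blocks.

**Step 2: the remaining blocks.** All blocks $b\ge B$ share one further space $\mathbb R^N\otimes\mathbb R^{D'}$, of dimension $O(KDJ)$, where

$$N:=4K,\qquad D':=\lceil4(3+(2J+2)D)\rceil.$$

Put $\kappa_b:=\xi_b^{1/(2J+2)}$. For $b\ge B$ we have $2^{b/2}\ge64K$ and $2^{b/2-1}\ge b+7$, so

$$\log_2(1/\kappa_b)\ge2^{b-1}\ge(b+7)(N+1).\tag{7}$$

For $0\le j\le J$, Lemma 5.1 with $r=2^j$ and $\kappa=\kappa_b$ gives a map $G_{b,j}$ into $(\mathbb R^{D'})^{2^j}$. Index its $2^j$ components by $a\in\{2^j-1,\dots,2^{j+1}-2\}$, and set

$$M_{b,j}z:=2^{-2N}\kappa_b^{2j}\sum_av_{b,a}\otimes(G_{b,j}z)_a,\qquad M_b:=\sum_{j=0}^JM_{b,j}.$$

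Since $\|v_{b,a}\|\le2^N$ and $\sqrt K\le2^{N-1}$,

$$\|M_{b,j}z\|\le\tfrac12\kappa_b^{2j}\|z\|\qquad\text{for }2^j\text{-sparse }z.\tag{8}$$

Summing over $j$ proves item 1.

**Step 3: the prefixes dominate.** Consider the finitely many $b\ge B$ with $r_b\ge1$. Put $j_b:=\lceil\log_2r_b\rceil\le J$ and

$$U:=\sum_b\sum_{j\le j_b}M_{b,j}z_b.$$

In this sum, block $b$ uses the indices $a<n_b:=2^{j_b+1}-1$. As $n_b<4r_b$, we have $\sum_bn_b\le N$, and Lemma 5.2 applies.

The vector $z_b$ is $2^{j_b}$-sparse, so some component of $G_{b,j_b}z_b$ has norm at least $K^{-1/2}\kappa_b\|z_b\|$. Lemma 5.2 and (7) give

$$\|U\|\ge2^{-(b+7)N}\kappa_b^{2j_b+1}\|z_b\|\ge2^{b+1}\kappa_b^{2j_b+2}\|z_b\|.\tag{9}$$

By (8) and (9), the terms of block $b$ omitted from $U$ satisfy

$$\sum_{j>j_b}\|M_{b,j}z_b\|\le\kappa_b^{2j_b+2}\|z_b\|\le2^{-b-1}\|U\|.$$

Their total over all blocks is at most $\|U\|/2$. Using (9) again,

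$$\Big\|\sum_{b'\ge B}M_{b'}z_{b'}\Big\|\ge\tfrac12\|U\|\ge\kappa_b^{2J+2}\|z_b\|=\xi_b\|z_b\|.\qquad\blacksquare$$

**Remark 5.4.** Take $\xi_0=2^{-7}/K$ and let the $\mathcal D_b$ be consecutive groups of basis vectors of $\ell^2$, ending at the indices $\lfloor\xi_b^{-D}\rfloor$. This gives a matrix $M$ with $O(KD\log K)$ rows and infinitely many columns of norm at most one. Every $K$-sparse sequence $z$ satisfies $|z_n|\le Cn^{2/D}\|Mz\|$ for all $n$.

## 6 Establishing the LRIP with multiscale features

Throughout this section we assume (6). For $0<\gamma\le1$, let $W^{(\gamma)}$ be the optimal transport cost for the metric $\varrho^\gamma$, so that $W_1\le W^{(\gamma)}$. For a Hilbert-valued map $\psi$, write $\psi(\mu):=\int\psi\,d\mu$.

### 6.1 Hilbert-valued features at each scale

**Definition 6.1.** A *multiscale family* with constant $\Lambda\ge1$ is a sequence $(\psi_i)_{i\ge0}$ of maps from $\mathcal Z$ to unit spheres of Hilbert spaces such that

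$$\|\psi_i(x)-\psi_i(x')\|\le\Lambda(i+1)2^i\varrho(x,x')\tag{10}$$

and, for all $\tau,\tau'\in\mathfrak S_k$ and $0<\gamma\le1$,

$$W^{(\gamma)}(\tau,\tau')\le4\sqrt k\sum_{i\ge0}2^{-\gamma i}\|\psi_i(\tau-\tau')\|.\tag{11}$$

Inequality (11) is a Hilbertian version, for sparse measures, of the classical dyadic bound on transport costs (see [15]).

**Lemma 6.2.** *A multiscale family exists with $\Lambda=Cd$. If $\mathcal Z$ is a Euclidean ball, one exists with $\Lambda=C\sqrt{\log(ek)}$.*

The proof is in Appendix B.

### 6.2 From infinitely many scales to finitely many features

**Theorem 6.3.** *Suppose that $\mathcal Z$ has a multiscale family with constant $\Lambda$. Let $\beta\in[1/2,1)$, and let $J$ be the least integer with $2^J\ge12k$. There is $\Phi:\mathcal Z\to\mathbb R^m$, with $m\le Ckd\log(ek)/(1-\beta)$, such that*

$$\|\Phi\|\le1,\qquad\|\Phi(x)-\Phi(x')\|\le\frac{C\Lambda}{(1-\beta)^2}\,\varrho(x,x')^\beta,$$

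$$W_1(\tau,\tau')\le\frac{C\Lambda^{1/J}\sqrt k}{1-\beta}\,\|\mathcal A(\tau)-\mathcal A(\tau')\|\qquad\forall\tau,\tau'\in\mathfrak S_k.$$

*Proof.* Put $\theta:=(1-\beta)/4\le1/8$ and $\gamma:=1-\theta$. Let $T$ be the least integer such that

$$\xi_0:=2^{-\theta T/2}\le\frac{\theta}{2^{12}k\Lambda}.\tag{12}$$

Set $T_b:=2^bT$, $\sigma_b:=2^{-\theta T_b}$ and $\xi_b:=\sqrt{\sigma_b}=\xi_0^{2^b}$. We shall use the elementary bounds

$$1-2^{-2\theta}\ge\theta,\qquad2^{-T_b}\le\sigma_b^8,\qquad\sum_{b\ge0}\sigma_b\le2\sigma_0,\qquad\sum_{b\ge1}\xi_b\le1.$$

**Step 1: blocks of scales.** Let $I_0:=[0,T_1)$ and $I_b:=[T_b,T_{b+1})$ for $b\ge1$. Define the orthogonal sums

$$\Psi_b:=\bigoplus_{i\in I_b}2^{-(1-2\theta)i}\psi_i.$$

Write $t=\varrho(x,x')$. The increment of $\psi_i$ is at most $\min(2,\Lambda(i+1)2^it)$, which is at most $2\Lambda(i+1)2^{\beta i}t^\beta$. Also $1-2\theta\ge3/4$ and $\sum_i(i+1)2^{-2\theta i}\le\theta^{-2}$. Hence

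$$\sum_b\|\Psi_b(x)-\Psi_b(x')\|\le\min\big(5,\ 2\Lambda\theta^{-2}t^\beta\big).\tag{13}$$

For a single block, summing (10) over $i<2T_b$ and using (12) gives

$$\|\Psi_b(x)-\Psi_b(x')\|\le\Lambda\theta^{-2}\sigma_b^{-8}\,t\le\sigma_b^{-9}\,t.\tag{14}$$

Summing the trivial bound over $i\ge T_b$ gives

$$\|\Psi_b(x)-\Psi_b(x')\|\le5\cdot2^{-3T_b/4}\qquad(b\ge1).\tag{15}$$

Finally, let $\mu=\tau-\tau'$ and $W:=W^{(\gamma)}(\tau,\tau')$. Apply the Cauchy–Schwarz inequality to (11) within each block, writing $2^{-\gamma i}=2^{-\theta i}2^{-(1-2\theta)i}$. This yields

$$W\le4\sqrt{k/\theta}\,\Big(\|\Psi_0(\mu)\|+\sum_{b\ge1}\sigma_b\|\Psi_b(\mu)\|\Big).\tag{16}$$

**Step 2: definition of the features.** Let $\mathcal C_b$ be a smallest $2^{-12T_b}$-net of $\mathcal Z$, and put

$$\mathcal D_b:=\{\Psi_b(x)-\Psi_b(x'):x,x'\in\mathcal C_b\}.$$

By (6), $|\mathcal D_b|\le2^{26dT_b}=\xi_b^{-D}$ with $D:=52d/\theta$. With $K:=2^J<24k$, condition (12) gives $\xi_0\le2^{-7}/K$. Theorem 5.3 therefore provides maps $M_b$ into $\mathbb R^m$, with $m$ as announced.

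Fix $\bar x\in\mathcal C_b$. By item 1 of that theorem, the assignment $\Psi_b(x)\mapsto M_b(\Psi_b(x)-\Psi_b(\bar x))$ is 1-Lipschitz on the finite set $\Psi_b(\mathcal C_b)$. Kirszbraun's theorem [16] states that a Lipschitz map from a subset of a Hilbert space to $\mathbb R^m$ extends to the whole space with the same constant. Compose such an extension with $\Psi_b$, and subtract the value at a fixed point $x_0\in\mathcal Z$. The resulting map $\Phi_b:\mathcal Z\to\mathbb R^m$ vanishes at $x_0$ and satisfies

$$\begin{aligned}\|\Phi_b(x)-\Phi_b(x')\|&\le\|\Psi_b(x)-\Psi_b(x')\|&&\text{for }x,x'\in\mathcal Z,\\ \Phi_b(x)-\Phi_b(x')&=M_b\big(\Psi_b(x)-\Psi_b(x')\big)&&\text{for }x,x'\in\mathcal C_b.\end{aligned}\tag{17}$$

Define $\Phi:=\frac15\sum_b\Phi_b$. The series converges uniformly by (15). The bound $\|\Phi\|\le1$ and the Hölder estimate follow from (13).

**Step 3: each dipole matters in few blocks.** A vertex of the transportation polytope between $\tau$ and $\tau'$ has at most $2k-1$ nonzero entries. Choosing an optimal vertex, we can write

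$$\mu=\sum_lw_l(\delta_{x_l}-\delta_{x_l'}),\qquad W=\sum_lw_lt_l^\gamma,\qquad t_l:=\varrho(x_l,x_l')>0,$$

with fewer than $2k$ terms and $w_l>0$. For a given block $b$, a dipole of length $t$ is of one of three types.

- It is *short* if $t\le2^{-10T_b}$. By (14), its increment under $\Psi_b$ is at most $\sigma_b^{-9}t^\theta t^\gamma\le\sigma_bt^\gamma$.
- It is *long* if $b\ge1$ and $t\ge2^{-T_b/2}$. By (15), its increment is at most $5\cdot2^{-T_b/4}t\le5\sigma_b^2t\le\sigma_bt^\gamma$.
- Otherwise it is *active*. We then move both endpoints to nearest points of $\mathcal C_b$. By (14), this changes its increment by at most $2\sigma_b^{-9}2^{-12T_b}\le2\sigma_b^7t\le\sigma_bt^\gamma$.

Let $z_b$ be the sum, with weights $w_l$, of the rounded increments of the active dipoles. The three cases and (17) give

$$\|\Psi_b(\mu)-z_b\|\le\sigma_bW,\qquad\|\Phi_b(\mu)-M_bz_b\|\le\sigma_bW.\tag{18}$$

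A dipole is active in a block $b\ge1$ only if $\frac1{10}\log_2(1/t)<T_b<2\log_2(1/t)$. This holds for at most five values of $b$. Counting block 0, each dipole is active at most six times. So $z_b$ is $r_b$-sparse with $\sum_br_b\le12k\le K$.

**Step 4: absorbing the errors.** Let $Y:=\|\sum_bM_bz_b\|$. By (18),

$$Y\le5\|\mathcal A(\mu)\|+2\sigma_0W.$$

Theorem 5.3 gives $\|z_0\|\le Y/\kappa_0$, and $\sigma_b\|z_b\|\le\xi_bY$ for $b\ge1$. Inserting these bounds and (18) into (16),

$$W\le4\sqrt{k/\theta}\,\Big(\frac{2Y}{\kappa_0}+2\sigma_0W\Big)\le4\sqrt{k/\theta}\,\Big(\frac{10\|\mathcal A(\mu)\|}{\kappa_0}+\frac{6\sigma_0}{\kappa_0}W\Big).$$

Since $J\ge4$ and $\xi_0\le2^{-12}$, we have $\kappa_0\ge\xi_0$, hence $\sigma_0/\kappa_0\le\xi_0$. By (12), the coefficient of $W$ on the right is at most $1/2$. Therefore

$$W_1(\tau,\tau')\le W\le80\,\kappa_0^{-1}\sqrt{k/\theta}\;\|\mathcal A(\mu)\|.$$

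Minimality of $T$ gives $\xi_0\ge\theta/(2^{13}k\Lambda)$. As $k^{1/J}\le2$, it follows that $\kappa_0^{-1}\le C\Lambda^{1/J}\theta^{-1/4}$, which completes the proof. $\blacksquare$

## 7 Conclusion and perspectives

Separation is needed in compressive clustering because of the regularity of the features. With Hölder features, a sketch of nearly $kd$ numbers is linearly stable on the whole model. For $m$ large compared with $kd\log k$, the best attainable Hölder exponent falls short of one by $kd/m$, up to a logarithmic factor.

**Is the logarithm necessary?** Our upper and lower bounds on $m$ differ by $\log k$, and we do not know which is closer to the truth. In the proof, this factor counts both the sparsity levels and the initial blocks of Theorem 5.3. For the convex decoder of Theorem 3.4, the gap is $k\log k$.

**Efficient features and algorithms?** Like those of [2], our guarantees are information-theoretic. Unlike Fourier features, our features are defined through large nets and an extension theorem, and we give no efficient way to evaluate them or to solve (4). An explicit version of the construction, with a fast decoder, remains to be found.

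# Appendix

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

Let $G$ have independent $\mathcal N(0,1/m')$ Gaussian entries in an orthonormal basis of $\operatorname{span}\mathcal D$, and put $u:=2\sqrt\kappa<1$. For a unit vector $z$, Chernoff's bound shows that the lower tail of $\|Gz\|^2$ at $x<1$, and its upper tail at $x>1$, are at most $(xe^{1-x})^{m'/2}$. Since $x^2\le e^x$ for $x\ge0$, each of the events $\|Gz\|<u$ and $\|Gz\|>1/u$ has probability at most

$$(eu^2)^{m'/2}=(4e\kappa)^{m'/2}\le\kappa^{m'/4}.$$

The $r$-sparse vectors lie in at most $|\mathcal D|^r$ subspaces of dimension at most $r$. The unit sphere of each has a $\kappa$-net with at most $(3/\kappa)^r\le\kappa^{-2r}$ points. Since $2|\mathcal D|^r\kappa^{-2r}\kappa^{m'/4}\le2\kappa^r<1$, some $G$ satisfies $u\le\|Gz\|\le1/u$ on all these nets.

On each subspace its operator norm is then at most $2/u$, and its least singular value is at least $u-2\kappa/u=u/2$. The map $(u/2)G$ has the required property. $\blacksquare$

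### A.2 Proof of Lemma 5.2

First, $\|v_{b,a}\|\le\sum_{n<N}\binom na\le2^N$.

Fix $b$ and $a<n_b$, and use the variable $u:=2^{b+1}s-2$, which vanishes at $s=2^{-b}$. Since $|2^{-b}-2^{-b'}|\ge2^{-b-1}$ for $b'\ne b$, the polynomial

$$P:=\prod_{b'\ne b}\Big(\frac{s-2^{-b'}}{2^{-b}-2^{-b'}}\Big)^{n_{b'}}$$

is a product of $n'\le N-n_b$ factors $1+\alpha u$ with $|\alpha|\le1$. Let $V$ be the Taylor polynomial of $1/P$ at $u=0$ of degree $n_b-1-a$, and put $Q:=u^aPV$. Then $\deg Q<N$ and $Q=u^a+O(u^{n_b})$. Moreover, $Q$ vanishes to order $n_{b'}$ at each other node $2^{-b'}$.

Pairing the coefficient vector of $Q$, in the variable $s$, with $v_{b',a'}$ gives the $a'$-th Taylor coefficient of $Q$ at $2^{-b'}$. Applied to the sum in the lemma, this pairing therefore returns $2^{(b+1)a}y_{b,a}$.

It remains to bound the coefficients of $Q$. In the variable $u$, those of $P$ have $\ell^1$ norm at most $2^N$. Those of $1/P$ are dominated by those of $(1-u)^{-n'}$, so those of $V$ have $\ell^1$ norm at most $\binom{n'+n_b-1}{n_b-1}\le2^N$. Substituting $u=2^{b+1}s-2$ multiplies the $\ell^1$ norm by at most $2^{(b+2)N}$. The total is at most $2^{(b+4)N}$. $\blacksquare$

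## B Proof of Lemma 6.2

**Step 1: noisy observations.** For each $i\ge0$ we construct positive probability densities $(q_x^i)_{x\in\mathcal Z}$ on a space $\Omega_i$ with two properties.

- **(a)** $\|\sqrt{q_x^i}-\sqrt{q_{x'}^i}\|_{L^2}\le\Lambda_0(i+1)2^i\varrho(x,x')$.
- **(b)** For every nonempty $S\subset\mathcal Z$ with $|S|\le2k$, there is a map $P_i:\Omega_i\to S$ such that $\mathbb E_{z\sim q_c^i}\,\varrho(P_iz,c)^2\le4^{-i}$ for all $c\in S$.

For $i=0$, take $\Omega_0$ to be a single point. For $i\ge1$, the map $P_i$ will send $z$ to a nearest point of $S$.

*Euclidean case.* Let $q_x^i$ be the density of $x+sg$, where $g$ is a standard Gaussian vector and $s:=2^{-i}/(4\sqrt{\log(3k)})$. The square of the left side of (a) equals

$$2\big(1-e^{-\|x-x'\|^2/(8s^2)}\big)\le\|x-x'\|^2/(4s^2).$$

So (a) holds with $\Lambda_0=2\sqrt{\log(3k)}$.

If $P_i(c+sg)=c'\ne c$, then $\|c'-c\|\le2s\langle g,(c'-c)/\|c'-c\|\rangle$. A standard Gaussian variable $\zeta$ satisfies $\mathbb Ee^{\zeta^2/4}=\sqrt2$. By Jensen's inequality, the expected maximum of the squares of $2k$ such variables is at most $4\log(3k)$. The expectation in (b) is thus at most $16s^2\log(3k)=4^{-i}$.

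*General case.* We use the exponential mechanism [17]. Let $\Omega_i$ be a smallest $r$-net, where $r:=2^{-i-3}$, and set

$$q_x^i(z)\propto e^{-\lambda\varrho(x,z)},\qquad\lambda:=\log(e|\Omega_i|)/r\le Cd(i+1)2^i.$$

Since $|\log q_x^i-\log q_{x'}^i|\le2\lambda\varrho(x,x')$, the left side of (a) is at most $\sqrt2\lambda\varrho(x,x')$. So (a) holds with $\Lambda_0=Cd$.

The normalizing constant is at least $e^{-\lambda r}$. For $u\ge0$ and $z\sim q_c^i$, it follows that

$$\mathbb P\big(\varrho(c,z)\ge(2+u)r\big)\le|\Omega_i|e^{-\lambda r(1+u)}\le e^{-u}.$$

Hence $\mathbb E\varrho(c,z)^2\le10r^2$. As $\varrho(P_iz,c)\le2\varrho(z,c)$ and $40r^2\le4^{-i}$, property (b) follows.

**Step 2: the features.** Let $Q_x:=q_x^i\otimes q_x^{i+1}$, and define an element of $L^2(\Omega_i\times\Omega_{i+1}\times(0,\infty))$ by

$$\psi_i(x):(\omega,u)\mapsto\sqrt3\,\big(1-u/Q_x(\omega)\big)_+.$$

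Integration in $u$ gives $\|\psi_i(x)\|=1$ and

$$\|\psi_i(x)-\psi_i(x')\|^2=\int\frac{(Q_x-Q_{x'})^2}{\max(Q_x,Q_{x'})}\le4\big\|\sqrt{Q_x}-\sqrt{Q_{x'}}\big\|_{L^2}^2.$$

The triangle inequality for tensor products and (a) yield (10), with $\Lambda=10\Lambda_0$.

Now let $\mu$ be supported on a finite set $S$. We have $\int\psi_i(x)\,du=\frac{\sqrt3}2Q_x$, and $\psi_i(\mu)$ vanishes where $u>\sum_{c\in S}Q_c(\omega)$. For any bounded measurable function $F$ of $\omega$, the Cauchy–Schwarz inequality therefore gives

$$\Big|\sum_{c\in S}\mu(\{c\})\,\mathbb E_{Q_c}F\Big|\le\frac2{\sqrt3}\Big(\sum_{c\in S}\mathbb E_{Q_c}F^2\Big)^{1/2}\|\psi_i(\mu)\|.\tag{19}$$

**Step 3: the transport inequality.** Let $\mu=\tau-\tau'$, and let $S$ be the union of the supports of $\tau$ and $\tau'$. Let $f:S\to\mathbb R$ be 1-Lipschitz for $\varrho^\gamma$, and put $f_i(c):=\mathbb E_{z\sim q_c^i}f(P_iz)$. The function $f_0$ is constant, and $f_i\to f$ on $S$ by (b). Hence

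$$\int f\,d\mu=\sum_{i\ge0}\int(f_{i+1}-f_i)\,d\mu.$$

Apply (19) with $F(z,z'):=f(P_{i+1}z')-f(P_iz)$. By (b) and Jensen's inequality, $(\mathbb E_{Q_c}F^2)^{1/2}\le2\cdot2^{-\gamma i}$. The $i$-th term is thus at most $4\sqrt{2k/3}\;2^{-\gamma i}\|\psi_i(\mu)\|$. Kantorovich duality gives (11). $\blacksquare$

## C Remaining proofs for Sections 3 and 4

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

Theorem 4.1 follows from Theorem 6.3 with $\Lambda=Cd$, since $J\ge4$.

Suppose that $\Delta<\infty$, and put $d:=\Delta+1$. For some $C_0\ge\operatorname{diam}\mathcal Z$ we have $\mathcal N(r)\le(C_0/r)^d$ whenever $r\le C_0$. The metric $\varrho/C_0$ satisfies (6), so Theorem 4.1 with $\beta=1/2$ gives the upper bound.

For the lower bound, a maximal $r$-separated set has at least $\mathcal N(r)$ points. The uniform measures on two distinct $k$-subsets of it are at $W_1$-distance at least $r/k$. Their sketches lie in a fixed ball of $\mathbb R^m$ and are separated by a constant times $r$. Comparing volumes gives $\binom{\mathcal N(r)}k=O(r^{-m})$, hence $m\ge k\Delta$. $\blacksquare$

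### C.2 Proof of Theorem 3.1

Apply Theorem 6.3 to $\mathcal B_R$ with $\varrho(x,x')=\|x-x'\|/(2R)$ and $\Lambda=C\sqrt{\log(ek)}$. Then $\Lambda^{1/J}\le C$. Extend $\Phi$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal B_R$. Together with (2), this proves items 1 and 2.

For item 3 we follow [2]. Let $P$ map each point to a nearest centroid of $h^\star$, and let $\pi^\star\in\mathfrak S_k$ be the image of $\pi$ under $P$. Assigning $x$ to the centroid of $\hat h$ nearest to $Px$ gives

$$\mathcal R(\pi,\hat h)\le\mathcal R(\pi,h^\star)+\mathcal R(\pi^\star,\hat h).$$

For $p=1$ this is the triangle inequality. For $p=2$ the cross term vanishes, because each optimal centroid whose cell has positive mass is the mean of that cell.

Since $\mathcal R(\hat\tau,\hat h)=\mathcal R(\pi^\star,h^\star)=0$, inequalities (1) and (4) give

$$\mathcal R(\pi^\star,\hat h)\le\|\pi^\star-\hat\tau\|_{\Delta\mathcal L}\le C_{\mathcal A}\big((2+\nu)\|\mathbf y-\mathcal A(\pi^\star)\|+\nu'\big).$$

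Finally, item 1 and Jensen's inequality give

$$\|\mathcal A(\pi)-\mathcal A(\pi^\star)\|\le L_\Phi\big(\mathcal R(\pi,h^\star)^{1/p}/(2R)\big)^\beta,$$

and (5) follows. $\blacksquare$

### C.3 Proof of Theorem 3.2

Let $\mu\ne0$ have mass zero, integer weights and at most $k$ atoms of each sign, and suppose that its atoms are $\varepsilon$-separated. Choosing $h$ and $h'$ to list its negative and its positive atoms gives

$$\|\mu\|_{\Delta\mathcal L}\ge\varepsilon^p\,|\mu|(\mathcal B_R).\tag{20}$$

**Item 3.** A maximal $R/2$-separated subset of $\mathcal B_R$ has at least $2^d\ge2k$ points. Choose $k$ disjoint pairs $(x_l,x_l')$ in it. Averaging over random signs produces a measure $\mu=\sum_l\pm(\delta_{x_l}-\delta_{x_l'})$ with $\|\mathcal A(\mu)\|\le2\sqrt k$. By (20), $\|\mu\|_{\Delta\mathcal L}\ge2k(R/2)^p$, which proves the claim.

**A linear lower bound for both tasks.** Fix a ball $B(x_0,r_0)$ with $B(x_0,3r_0)\subset\mathcal B_R$. For item 2, take it inside the ball on which $\Phi$ is Hölder. Below, $c$ and $c_1$ denote positive quantities independent of $\varepsilon$ and $\mu$. We claim that, for small $\varepsilon$ and $\mu$ as above supported in $B(x_0,r_0)$,

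$$\|\mu\|_{\Delta\mathcal L}\ge c\,\varepsilon.\tag{21}$$

For $p=1$ this follows from (20). For $p=2$, take a unit vector $u$ and $|s|\le2r_0$. Let $h$ have the single centroid $x_0+su$, and let $h'$ have the two centroids $x_0+(s\pm r_0)u$. Then

$$\ell(x,h)-\ell(x,h')=2r_0\,|\langle x-x_0,u\rangle-s|-r_0^2.$$

Fix an atom $\bar x$ of $\mu$. By a union bound over a random direction, some $u$ satisfies $|\langle x-\bar x,u\rangle|\ge w:=c_1\varepsilon$ for every other atom $x$, with $c_1$ depending only on $k$ and $d$. The function $(w-|\langle x-\bar x,u\rangle|)_+$ then has $\mu$-integral of modulus at least $w$. The identity

$$(w-|t|)_+=\tfrac12|t-w|+\tfrac12|t+w|-|t|$$

bounds this integral by $\|\mu\|_{\Delta\mathcal L}/r_0$. This proves (21).

**Item 1.** The grid $B(x_0,r_0)\cap\varepsilon\mathbb Z^d$ has at least $c\varepsilon^{-d}$ points. By (1) and (21), the sums of $\Phi$ over its $k$-subsets are $c\varepsilon$-separated. They lie in a ball of radius $k$, so $\varepsilon^{-kd}=O(\varepsilon^{-m})$ as $\varepsilon\to0$.

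**Item 2.** The grid contains at least $c\varepsilon^{-d}$ disjoint pairs $(x,x')$ of neighboring points. For each set of $\lfloor k/2\rfloor$ such pairs, form the vector $\sum(\Phi(x)-\Phi(x'))$, whose norm is $O(\varepsilon^\beta)$. The difference of two of the corresponding measures has at most $k$ atoms of each sign, so these vectors are $c\varepsilon$-separated. Hence

$$\varepsilon^{-\lfloor k/2\rfloor d}=O\big(\varepsilon^{-(1-\beta)m}\big).\qquad\blacksquare$$

### C.4 Proof of Theorem 3.4

Rescale so that $2R=1$, and let $\varrho$ be the Euclidean distance. Let $S$ be the support of $\tau$.

**Step 1: a quadratic certificate.** The metric $\varrho^{1/4}$ satisfies (6) with $4d$ in place of $d$. Let $\Phi'$ be given by Theorem 4.1 for this metric, with $\beta=1/2$. It has $m'\le Ckd\log(ek)$ coordinates. Let $u(x)$ be the unit vector in the direction of $(1,\Phi'(x))$, and let $\Pi$ be the orthogonal projector onto $u(S)^\perp$.

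Take $x\notin S$, and suppose that $(1,\Phi'(x))$ is at distance $\eta$ from $\sum_{c\in S}\alpha_c(1,\Phi'(c))$. After changing one coefficient by at most $\eta$, we have $\sum_c\alpha_c=1$ and

$$\Big\|\Phi'(x)-\sum_c\alpha_c\Phi'(c)\Big\|\le2\eta.$$

The measure $\delta_x-\sum_c\alpha_c\delta_c$ has mass zero and at most $k$ atoms of each sign. Test it against $\varrho(\cdot,S)^{1/4}$, which is 1-Lipschitz for $\varrho^{1/4}$. Theorem 4.1 gives $\varrho(x,S)^{1/4}\le C\sqrt k\,d^{1/4}\eta$. Since $\|(1,\Phi'(x))\|\le\sqrt2$, minimizing over the coefficients yields

$$\varrho(x,S)^{1/2}\le Ck\sqrt d\;u(x)^\top\Pi\,u(x).\tag{22}$$

**Step 2: compressing the second moments.** By the rank restricted isometry theorem [18, Theorem 2.3], there is a linear map $\mathcal G$ from $(m'+1)\times(m'+1)$ matrices to $\mathbb R^{m''}$, with $m''\le Ckm'$, such that

$$\tfrac12\|Z\|_F\le\|\mathcal GZ\|\le\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le64k.$$

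We combine it with positivity, as in [19]. The matrix $Z:=\int uu^\top d(\pi-\tau)$ has trace zero and at most $k$ negative eigenvalues. Split it as $Z_1+Z_2+\cdots$ by taking the eigenvalues in groups of $64k$, in order of decreasing modulus. With $\|\cdot\|_*$ the nuclear norm,

$$\|Z\|_*\le2\sqrt k\,\|Z_1\|_F,\qquad\sum_{j\ge2}\|Z_j\|_F\le\frac{\|Z\|_*}{8\sqrt k}.$$

Hence $\|\mathcal GZ\|\ge\|Z\|_*/(8\sqrt k)$. Integrating (22) gives

$$I:=\int\varrho(x,S)^{1/2}\,d\pi(x)\le Ck\sqrt d\,\operatorname{tr}(\Pi Z)\le Ck^{3/2}\sqrt d\,\|\mathcal GZ\|.$$

**Step 3: recovering the weights.** Let $\Phi''$ be given by Theorem 3.1 with $\beta=1/2$. Let $\bar\pi\in\mathfrak S_k$ be the image of $\pi$ under a nearest-point map onto $S$. Then $W_1(\pi,\bar\pi)\le I$ and $\|\Phi''(\pi-\bar\pi)\|\le C\sqrt{\log(ek)}\,I$. Applying (3) to $\tau$ and $\bar\pi$,

$$W_1(\tau,\pi)\le C\sqrt k\,\|\Phi''(\tau-\pi)\|+C\sqrt{k\log(ek)}\;I.$$

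The feature function $\Phi:=2^{-1/2}\big(\Phi'',\,\mathcal G(uu^\top)\big)$ has all the stated properties. $\blacksquare$
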